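# Parallelizing the Greedy Algorithm for Submodular Partition: The Threshold Is at Discriminant Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm for the submodular welfare/partition problem is considered, in which $n$ resources are taken in a given order and each goes to whichever of $m$ users gains most from it. Rajaraman and Vaze named the factor by which this user beats the runner-up the **discriminant**, and showed that it governs the quality of the allocation. It is shown here that the discriminant also decides whether the allocation can be computed in parallel, with a sharp threshold at $4$. If all discriminants are at least a constant $d>4$, then $O(\log(mn/\epsilon)\log(1/\epsilon))$ rounds of value queries recover all but an $\epsilon$ fraction of the greedy allocation, measured by value. For every $d<4$, algorithms with polynomially many queries lose a constant fraction of the greedy value unless they use $\Omega(n/\log n)$ rounds, and this number of rounds is optimal. For the variant of the greedy algorithm that chooses its own order, no threshold exists: for every $d$, beating $1-1/e$ takes $\Omega(n/\log n)$ rounds.

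## 1 Introduction

In the submodular partition problem, $n$ resources are to be divided among $m$ users with monotone submodular valuations, so as to maximize the total valuation. The simplest algorithm goes through the resources in order and gives each to the user with the largest increment. It is a $1/2$-approximation (Fisher et al. (1978)), and greedy guarantees improve to $1/(1+c)$ under curvature $c$ (Conforti and Cornuéjols (1984)). With polynomially many value queries, no algorithm beats $1-1/e$ in general (Mirrokni et al. (2008)).

Rajaraman and Vaze (2018) identified a reason why the greedy algorithm can do much better. They defined the *discriminant* of an iteration as the ratio of the winning increment to the best increment of any other user. If all discriminants are at least $d$, the approximation ratio is at least $\min\{1,1/(c+1/d)\}$. This is at least $d/(d+1)$ whatever the curvature.

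The guarantee belongs to one particular allocation, built in $n$ steps that each depend on the earlier ones. Balkanski and Singer (2018) proposed measuring such dependence by the number of rounds of simultaneous queries. Polylogarithmically many rounds suffice for a $(1-1/e-\epsilon)$-approximation under a matroid constraint (Balkanski et al. (2019); Chekuri and Quanrud (2019); Ene et al. (2019)), but those results do not promise to match the greedy algorithm on a given instance. Sun et al. (2020) quantify the loss from making greedy choices in simultaneous batches. For a cardinality constraint, Li et al. (2020) show that $r$ rounds fall short of $1-1/e$ by an amount that vanishes as $r$ grows.

Our first question is whether *a greedy algorithm that wins every decision by a wide margin still has to be run sequentially*. The difficulty is that the margin is promised only when all earlier decisions are correct. After one mistake, a wrong user may lead by an arbitrary factor on many later resources.

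The answer changes at $d=4$. Suppose that $m$, the number of queries, and the ratios between greedy increments are polynomial in $n$. We show that the number of rounds needed to compute the greedy allocation exactly, with high probability, is

$$O(\log^2 n)\quad\text{for every } d>4,\qquad\qquad \Theta(n/\log n)\quad\text{for every } d<4. \tag{1}$$

For $d>4$, with no assumption on the increments, our algorithm attains the discriminant guarantee up to a factor $1-\epsilon$. That guarantee exceeds $4/5$, against the $1-1/e$ available from the parallel algorithms above. The algorithm also tolerates some iterations with a small discriminant. For $d<4$, a constant fraction of the greedy value stays out of reach for almost linearly many rounds.

Our second question concerns the other partition algorithm of Rajaraman and Vaze, GREEDY-M, which also chooses the next resource. Here no constant discriminant helps. There are instances on which GREEDY-M is optimal and has arbitrarily large discriminants, while $o(n/\log n)$ rounds cannot beat $1-1/e$.

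The algorithm rests on one inequality (Lemma 13). If each resource is handed out about *twice* at random, then for $d>4$ the greedy choices stand out in aggregate, however wrong the current guess is. A no-regret rule converts this into convergence. That rule is a variant of known multi-scale expert algorithms (Sani et al. (2014); Bubeck et al. (2017); Chen et al. (2021)). The lower bounds use a hidden partition, as in Mirrokni et al. (2008), and layers that are revealed round by round, as in Balkanski and Singer (2018) and Li et al. (2020). What is new in them is the design of valuations that hide the winner despite its margin.

## 2 Submodular Partition Problem in Adaptive Rounds

**Problem 1.** There are $m\ge2$ users and resources $1,\dots,n$. User $u$ has a monotone submodular valuation $Z_u$ with $Z_u(\emptyset)=0$. For a set $S$ of user-resource pairs, let $S_u=\{t:(u,t)\in S\}$ and $Z(S)=\sum_uZ_u(S_u)$. An *allocation* contains one pair for each resource. The goal is an allocation $\Omega$ that maximizes $Z$.

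Note that $Z(S)$ is defined even if $S$ gives a resource to several users. We write $S^t$ for the pairs of $S$ whose resource is at most $t$, and
$$\rho_t^u(S)=Z(S\cup\{(u,t)\})-Z(S).$$
The curvature $c_u$ is the least $c\ge 0$ for which every increment of $Z_u$ is at least $1-c$ times the corresponding singleton value.

**Definition 1 (Greedy allocation and discriminant).** For $t=1,\dots,n$, GREEDY-ON gives resource $t$ to a user $u_t$ that maximizes $\rho_t^u(G^{t-1})$, where $G$ denotes its output. Its increment and its discriminant in iteration $t$ are
$$\rho_t=\rho_t^{u_t}(G^{t-1}),\qquad d_t=\frac{\rho_t}{\max_{u\ne u_t}\rho_t^u(G^{t-1})},$$
with $d_t=\infty$ if the denominator is zero.

The name reflects that the rule can be run online. In this paper the whole list of resources is available from the start.

**Theorem 2 (Rajaraman and Vaze (2018), Theorem 18).**
$$\frac{Z(G)}{Z(\Omega)}\ge\min\Big\{1,\frac1{\max_t\{c_{u_t}+1/d_t\}}\Big\}.$$

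**Definition 3 (Rounds).** A query asks for one value $Z_u(P)$. The queries in a round may depend only on random bits and on answers from earlier rounds.

With $mn$ queries per round, $G$ can always be computed in $O(n/\log n)$ rounds. Each round queries every user's current bundle together with every subset of the next $\lfloor\log_2n\rfloor$ resources.

**Definition 4 (Sequential class).** A class of instances is *$\alpha$-sequential* for a greedy algorithm with output $G$ if, for every $\epsilon>0$, there are constants $m$ and $C$ with the following property. For all integers $R,q\ge2$ there is a distribution over the class, with $m$ users and $R\le n\le CR\log(qR)$ resources, on which every algorithm using $R$ rounds and $q$ queries returns an allocation $A$ with
$$\Pr\big[Z(A)\le(\alpha+\epsilon)Z(G)\big]\ge1-\epsilon.$$

On such a class, an algorithm with polynomially many queries needs $\Omega(n/\log n)$ rounds to obtain any fixed fraction of $Z(G)$ above $\alpha$.

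## 3 Greedy Allocation in a Given Order

**Definition 5.** For an allocation $A$ that gives resource $t$ to user $a_t$, and for $d\ge1$, let
$$\mathrm{err}(A)=\sum_{t:\,a_t\ne u_t}\rho_t,\qquad B_d=\sum_{t:\,d_t<d}\rho_t.$$

Thus $B_d$ is the part of the greedy value that comes from close decisions. By monotonicity and submodularity,
$$Z(A)\ge Z(A\cap G)\ge Z(G)-\mathrm{err}(A).$$

In the following algorithm, each resource keeps a probability distribution over *candidates*. A candidate guesses both the winning user and the scale of the winning increment.

**Algorithm 1: GREEDY-PAR**, with parameters $d>4$ and $0<\epsilon\le1/4$.

**Initialize.** Query $M=\max_{u,t}Z_u(\{t\})$, which we may assume is positive. Let $A$ be any allocation, and set
$$\kappa=1-\frac4d,\quad \eta=\frac{\kappa}{200},\quad \tau=\frac{\epsilon M}{n},\quad J=\Big\lceil\log_2\frac n\epsilon\Big\rceil,\quad T=\Big\lceil\frac{1+\ln(m4^J/\epsilon)}{\eta^2}\Big\rceil.$$

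**Repeat** the following phase $\lceil\log_2(4/\epsilon)\rceil$ times, treating all resources $t$ simultaneously.

1. In one round, query $s_t=\rho_t^{a_t}(A^{t-1})$. The candidates for $t$ are the pairs $h=(u,j)$ with $0\le j\le J$, and $h$ has *cap* $v_{t,h}=2^j(2s_t+\tau)$. The *incumbent* is $o_t=(a_t,0)$. Every other candidate gets weight $w_{t,h}=\epsilon4^{-j}/m$, and the incumbent gets the remainder of a total weight $1$.

2. Do the following $T$ times.
   - Set $p_t(u)=\sum_jw_{t,(u,j)}$ and $\theta_t(u)=\min\{2,1/p_t(u)\}$.
   - Form $S$ by including each pair $(u,t)$ independently with probability $\theta_t(u)p_t(u)=\min\{2p_t(u),1\}$.
   - In one round, query $\sigma_t(u)=\rho_t^u(S^{t-1})$ for all $u$ and $t$.
   - Give $h=(u,j)$ the score $\pi_{t,h}=\theta_t(u)\min\{\sigma_t(u),v_{t,h}\}$, and update
   $$w_{t,h}\leftarrow w_{t,h}\Big(1+\eta\,\frac{\pi_{t,h}-\pi_{t,o_t}}{v_{t,h}}\Big)e^{-\lambda_t/v_{t,h}},$$
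   where $\lambda_t$ is the real number that makes the weights sum to $1$.

3. Let $a_t$ be a user with the largest average of $p_t(u)$ over these $T$ rounds.

**Return** $A$.

The first main result applies to every instance.

**Theorem 6.** GREEDY-PAR uses $O(\kappa^{-2}\log(mn/\epsilon)\log(1/\epsilon))$ rounds of at most $2mn$ queries each, and
$$\mathbb E[\mathrm{err}(A)]\le\epsilon Z(G)+\frac{16B_d}{\kappa}.$$

*Discussion:* If all discriminants are at least $d$, then $B_d=0$. Hence $\mathbb E[Z(A)]\ge(1-\epsilon)Z(G)$, and Theorem 2 carries over up to a factor $1-\epsilon$. If moreover $\min_t\rho_t\ge Z(G)/W>0$, Markov's inequality gives $\Pr[A\ne G]\le\epsilon W$. This yields the first half of (1). One further round checks whether $A$ is the greedy allocation and, if it is, gives all its discriminants.

**Remark 7.** The number $4$ can be seen as follows. Suppose that there are many users, and that $S$ gives each resource to about $\theta\ge1$ random ones. The sampled pairs add at most about $\theta Z(G)/d$ on top of the greedy prefixes. So the increments of the greedy users, measured against the prefixes of $S$, total at least $Z(S\cup G)-\theta Z(G)/d$. The increments of random users total about $Z(S)/\theta$. The difference is at least about
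$$\Big(1-\frac1\theta-\frac\theta d\Big)Z(G).$$
Some $\theta$ makes this positive exactly when $d>4$, and then $\theta=2$ does. The same arithmetic gives the factor $4$ in the streaming algorithm of Chakrabarti and Kale (2015).

Complete proofs are in the appendix, and we outline that of Theorem 6 here.

**Proof Sketch:** Lemma 13 makes Remark 7 precise for arbitrary distributions $p_t$. The greedy users outscore the current distributions in proportion to the current error. Lemma 14 limits how much any candidate can outscore them over a phase. The limit is tiny for the incumbent, and is a small multiple of the cap per round for the others. By Lemma 12, the relevant caps on resources with an inadequate incumbent total $O(\mathrm{err}(A)+\epsilon Z(G))$. Each phase therefore halves the error, up to the additive terms. $\square$

The second main result shows that no algorithm can lower the constant $4$.

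**Theorem 8.** For GREEDY-ON, the class of instances whose discriminants are all at least $d$ is

1. $\big(1-\frac{4-d}{12}\big)$-sequential if $3\le d<4$;
2. $(1-1/e)$-sequential if $1\le d<2$.

In the hard instances, the greedy increments are within a constant factor of one another.

*Discussion:* Instances for one value of $d$ also serve for all smaller values, so part 1 gives the second half of (1). Part 2 shows that $1-1/e$ is the optimal ratio in polylogarithmically many rounds when $d<2$. In particular, for $e-1<d<2$, even the guarantee $d/(d+1)$ of Theorem 2 needs $\Omega(n/\log n)$ rounds. We do not settle the single value $d=4$, or the threshold under a fixed curvature bound $c<1$.

## 4 Greedy Allocation That Chooses Its Own Order

In each iteration, GREEDY-M selects a pair $(u,t)$ of largest increment among all users and all unallocated resources. The discriminant of a pair is its increment divided by the best increment of another user for the same resource. Ties go to a pair that minimizes $c_u$ plus the reciprocal of its discriminant. The bound of Theorem 2 holds for GREEDY-M as well (Rajaraman and Vaze (2018), Theorem 13).

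**Theorem 9.** For every $d>1$, the class of instances on which GREEDY-M is optimal and has all discriminants at least $d$ is $(1-1/e)$-sequential for GREEDY-M.

**Remark 10.** If the resources are listed in the order in which GREEDY-M allocates them, GREEDY-ON reproduces the run with the same discriminants. So for $d>4$ the instances of Theorem 9 become easy, by Theorem 6, once that order is supplied. The construction uses the tie-breaking rule of GREEDY-M.

## 5 Appendix

### 5.1 Intermediate Lemmas

For a set $S$ of pairs, write $\sigma_t(u)=\rho_t^u(S^{t-1})$ and $\gamma_t=\min\{\rho_t,\sigma_t(u_t)\}$. Let $k_t$ be the number of users $u\ne u_t$ with $(u,t)\in S$.

**Lemma 11.** For every $S$,
$$Z(S)=\sum_{(u,t)\in S}\sigma_t(u),\qquad Z(S\cup G)\le\sum_t\Big(\gamma_t+\frac{k_t\rho_t}{d_t}\Big).$$

*Proof.* The identity follows by telescoping each $Z_u$ separately. Apply it to $S\cup G$. By submodularity, the term of $(u_t,t)$ is at most both $\rho_t$ and $\sigma_t(u_t)$. The term of any other pair $(u,t)$ is at most $\rho_t^u(G^{t-1})\le\rho_t/d_t$. $\square$

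**Lemma 12.** Let $A$ be an allocation, $s_t=\rho_t^{a_t}(A^{t-1})$ and $\mathcal W=\{t:a_t\ne u_t\}$. Then
$$Z(A)\le2Z(G),\qquad \sum_{t\in \mathcal W}s_t\le2\,\mathrm{err}(A),\qquad \sum_{t\notin \mathcal W}(\rho_t-s_t)_+\le\mathrm{err}(A).$$

*Proof.* Since $d_t\ge1$, Lemma 11 gives
$$Z(A\cup G)\le\sum_{t\notin \mathcal W}\min\{\rho_t,s_t\}+2\,\mathrm{err}(A).$$
The right side is at most $2Z(G)$. The left side is at least $Z(A)=\sum_ts_t$, which gives the first two claims. It is also at least $Z(G)=\sum_{t\notin \mathcal W}\rho_t+\mathrm{err}(A)$, which gives the third. $\square$

**Lemma 13.** Let $p_1,\dots,p_n$ be any distributions over the users, and draw $S$ as in Algorithm 1. Then
$$\mathbb E\sum_t\Big(\theta_t(u_t)\gamma_t-\sum_up_t(u)\theta_t(u)\sigma_t(u)\Big)\ge\kappa\sum_t\big(1-p_t(u_t)\big)\rho_t-4B_d.$$

*Proof.* Write $p_t^*=p_t(u_t)$. We have $\mathbb E[k_t]\le2(1-p_t^*)$ and $1/d_t\le1/d+\mathbf 1[d_t<d]$. By monotonicity and Lemma 11,
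$$\mathbb E[Z(S)]+\sum_t\rho_t\le2\,\mathbb E[Z(S\cup G)]\le2\,\mathbb E\sum_t\gamma_t+\frac4d\sum_t(1-p_t^*)\rho_t+4B_d. \tag{2}$$
The event $(u,t)\in S$ is independent of $\sigma_t(u)$, so
$$\mathbb E[Z(S)]=\mathbb E\sum_{t,u}p_t(u)\theta_t(u)\sigma_t(u).$$
Since $2-1/p\le p$ for $p>0$, we have $0\le2-\theta_t(u_t)\le p_t^*$. Hence $2\gamma_t\le\theta_t(u_t)\gamma_t+p_t^*\rho_t$. Substituting both facts in (2) proves the lemma. $\square$

Bounds of the next type are known (see Chen et al. (2021)). We include a short proof for our update.

**Lemma 14.** Fix a phase and a resource, and drop the index $t$. For every outcome of the random choices, the sum of $\pi_h-\langle w,\pi\rangle$ over the $T$ rounds is at most $5\eta T\epsilon v_o$ if $h=o$, and at most $5\eta Tv_h$ otherwise.

*Proof.* Let $r_h=\pi_h-\pi_o$. Then $|r_h|\le2v_h$, because $v_o\le v_h$. Define
$$D(w)=v_h\Big(\ln\frac1{w_h}-1\Big)+\sum_gv_gw_g\ \ge\ v_h\Big(\ln\frac1{w_h}-1+w_h\Big)\ \ge\ 0.$$
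Split the update into $\tilde w_g=w_g(1+\eta r_g/v_g)$ and $w'_g=\tilde w_ge^{-\lambda/v_g}$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$D(\tilde w)-D(w)=-v_h\ln\Big(1+\frac{\eta r_h}{v_h}\Big)+\eta\langle w,r\rangle\le-\eta\big(\pi_h-\langle w,\pi\rangle\big)+\frac{\eta^2r_h^2}{v_h}.$$
Using $e^x\ge1+x$ and $\sum_gw'_g=1$,
$$D(w')-D(\tilde w)=\lambda+\sum_gv_gw'_g\big(1-e^{\lambda/v_g}\big)\le0.$$
The sum in the statement is therefore at most $D(w^0)/\eta+\eta\sum r_h^2/v_h$, where $w^0$ denotes the initial weights.

Initially, $\sum_{g\ne o}w^0_g\le4\epsilon/3$ and $\sum_{g\ne o}v_gw^0_g\le2\epsilon v_o$. For $h=o$ this gives $D(w^0)\le5\epsilon v_o$, and the claim follows from $r_o=0$ and $1/\eta\le\eta T$. For $h\ne o$ it gives
$$D(w^0)\le v_h\big(1+\ln(m4^J/\epsilon)\big)\le\eta^2Tv_h,$$
while $\eta\sum r_h^2/v_h\le4\eta Tv_h$. $\square$

### 5.2 Proof of Theorem 6

The bounds on rounds and queries follow from the choice of $T$. Consider a phase that starts from a fixed allocation $A$ and ends with $A'$. Every pair lies in some allocation, so Lemma 12 gives $M\le2Z(G)$ and $n\tau\le2\epsilon Z(G)$.

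Let $h_t=(u_t,j)$, where $j$ is the least index whose cap is at least $\rho_t$. It exists because $2^J\tau\ge M\ge\rho_t$. The cap of $h_t$ is at most $\max\{2s_t+\tau,2\rho_t\}$. If $t\notin \mathcal W$ and $h_t\ne o_t$, then $2s_t+\tau<\rho_t$, so the cap is at most $2\rho_t\le4(\rho_t-s_t)$. Lemma 12 now yields
$$\sum_{t:\,h_t\ne o_t}v_{t,h_t}\le\sum_{t\in \mathcal W}(2s_t+\tau+2\rho_t)+4\sum_{t\notin \mathcal W}(\rho_t-s_t)_+\le10\,\mathrm{err}(A)+2\epsilon Z(G).$$
Also $\sum_tv_{t,o_t}=2Z(A)+n\tau\le5Z(G)$.

In each round, $\pi_{t,h_t}\ge\theta_t(u_t)\gamma_t$ and $\langle w_t,\pi_t\rangle\le\sum_up_t(u)\theta_t(u)\sigma_t(u)$. Apply Lemma 13 to each round, conditionally on the earlier rounds, and apply Lemma 14 to each $h_t$. This gives
$$\kappa\,\mathbb E\sum_{\text{rounds}}\sum_t\big(1-p_t(u_t)\big)\rho_t\le5\eta T\big(10\,\mathrm{err}(A)+7\epsilon Z(G)\big)+4TB_d. \tag{3}$$

If $A'$ does not give $t$ to $u_t$, the average of $p_t(u_t)$ is at most $1/2$. Thus $\mathrm{err}(A')$ is at most $2/T$ times the double sum in (3). With $\eta=\kappa/200$,
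$$\mathbb E[\mathrm{err}(A')]\le\frac12\mathrm{err}(A)+0.35\,\epsilon Z(G)+\frac{8B_d}{\kappa}.$$
The initial error is at most $Z(G)$. After $\lceil\log_2(4/\epsilon)\rceil$ phases, the expected error is at most $(0.25+0.7)\epsilon Z(G)+16B_d/\kappa$. $\square$

### 5.3 Proof of Theorem 8 - Tight example for the threshold in Theorem 6

In both lower bounds, a valuation is a Lipschitz function of the scaled numbers of resources taken from some disjoint classes. Suppose that its right partial derivatives are nonnegative and nonincreasing in every coordinate. Then the valuation is monotone and submodular, since an increment is the integral of one such derivative along a segment.

The instances will be random, so we may fix the random bits of the algorithm.

#### 5.3.1 The building block

A *profile* consists of a probability density $\mu$ on $[0,\infty)$, with tail $h(Y)=\int_Y^\infty\mu$, together with functions $\mu_1,\dots,\mu_b\ge0$ and numbers $a_1,\dots,a_b,Q>0$. We require:

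- **(P1)** $\mu(z+s)\ge e^{-2s}\mu(z)$ for all $z,s\ge0$.
- **(P2)** $\sum_i\mu_i\le\mu$, and every $\mu_i$ vanishes beyond $Q$.
- **(P3)** $\varphi_i(Y):=\int(z-Y)_+\,\mu_i(z)\,dz\le a_ih(Y)$ for all $i$ and all $Y\ge0$.

Put $a=\sum_ia_i$ and
$$\Gamma=\sum_i\varphi_i(0),\qquad \Delta=\sum_ia_i\Big(1-\sum_{j<i}\int\mu_j\Big),\qquad V=\int_0^ah.$$
Up to scaling, these will be the winning increment, the runner-up's increment, and the value obtainable without knowing the winners.

**Lemma 15.** If a profile has $\Gamma>d\Delta$, then the instances with all discriminants at least $d$ are $(V/\Gamma)$-sequential for GREEDY-ON.

Fix a small $\xi\in(0,1)$ with $\xi a\le1$. Let $\beta=e^{-2\xi a}$ and $H(Y)=\int_0^{\min\{Y,Q+1\}}h$. For $x\in[0,1]^b$ and $y\in[0,\infty)^b$, define
$$Y=\sum_ia_iy_i,\qquad X=\sum_ia_i\min\{x_i,\xi\},$$
$$\Phi(x,y)=H(Y+X)+\beta\sum_i(x_i-\xi)_+\varphi_i(Y).$$
Note that $X\le\xi a\le1$. We check the right derivatives.

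The derivative in $x_i$ is $a_iH'(Y+X)$ for $x_i<\xi$, and $\beta\varphi_i(Y)$ for $x_i\ge\xi$. Both expressions are nonnegative and nonincreasing, and the first is at least the second. Indeed, for $Y\ge Q$ the second is zero. For $Y<Q$, (P1) and (P3) give
$$a_ih(Y+X)\ge\beta a_ih(Y)\ge\beta\varphi_i(Y).$$

The derivative in $y_i$ is zero if $Y+X\ge Q+1$. Otherwise it is $a_i$ times
$$h(Y+X)-\beta\sum_j(x_j-\xi)_+\int_Y^\infty\mu_j=\int_Y^\infty\Big(\mu(z+X)-\beta\sum_j(x_j-\xi)_+\mu_j(z)\Big)dz. \tag{4}$$
The left side is nonincreasing in $x$. The integrand is nonnegative by (P1) and (P2), so (4) is also nonnegative and nonincreasing in $y$.

#### 5.3.2 Proof of Lemma 15

**The instance.** Take $L$ layers of $mk$ consecutive resources each. Independently in each layer, assign *owners* uniformly at random, so that every user owns $k$ resources.

For a user $u$ and a bundle $P$, let $kx_\ell$ count the resources of $P$ in layer $\ell$ that $u$ owns, and let $ky_\ell$ count its other resources in that layer. Set $(x_\ell,y_\ell)=(1,0)$ for $\ell\le0$ and $(x_\ell,y_\ell)=(0,0)$ for $\ell>L$. Define
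$$Z_u(P)=\sum_{s=1-b}^{L-1}\Phi\big((x_{s+i})_{i=1}^b,(y_{s+i})_{i=1}^b\big)-Z_0,$$
where $Z_0\ge0$ makes $Z_u(\emptyset)=0$. We call the term with index $s$ *block $s$*. Every layer occurs exactly once in each of the $b$ positions.

**The greedy solution.** Suppose that all resources before the current one have gone to their owners. Every user then has $y=0$, and has $x_\ell=1$ in all earlier layers. The owner's increment lies between $\beta\Gamma/k$ and $a/k$. By (4), any other user's increment is at most
$$\frac1k\sum_ia_i\Big(1-\beta(1-\xi)\sum_{j<i}\int\mu_j\Big).$$
The sum tends to $\Delta$ as $\xi\to0$. So for small $\xi$, GREEDY-ON always chooses the owner, all discriminants exceed $d$, and $Z(G)\ge Lm\beta\Gamma$.

**Typical bundles.** Let $K=1+(Q+1)/\min_ia_i$ and $m=\lceil e^2K/\xi\rceil$. The number $z_\ell=x_\ell+y_\ell$ does not depend on the owners. Call $P$ *typical* in layer $\ell$ if $z_\ell>K$, or if $x_\ell\le\xi$ for every user.

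If $s\ge0$ and $P$ is typical in all layers of block $s$, then this block equals
$$H\Big(\sum_ia_iz_{s+i}\Big). \tag{5}$$
This is immediate when all $x_{s+i}\le\xi$. If some $z_{s+i}>K$, then $Y\ge Q+1$, and both expressions equal $H(Q+1)$.

Any $j$ specified resources in a layer are all owned by a given user with probability at most $m^{-j}$. Taking $j=\lceil\xi k\rceil$, a fixed bundle fails to be typical in a given layer with probability at most
$$m\binom{\lfloor Kk\rfloor}{j}m^{-j}\le m\Big(\frac{eK}{\xi m}\Big)^j\le me^{-\xi k}.$$

**A reference run.** Run the algorithm with modified answers: in round $r$, replace every block $s\ge(r-1)b$ by (5). These answers depend only on the owners in the first $rb$ layers. By induction, the queries of round $r$ are independent of the owners beyond layer $(r-1)b$.

Treat the $m$ output bundles as queries of round $R+1$. Except with probability $(q+m)Lme^{-\xi k}$, every query of every round $r$ is typical in all layers beyond $(r-1)b$. On that event the modified answers are correct, so the reference run is the actual run.

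**The value of the output.** On the same event, every block $s\ge Rb$ has the form (5) for all output bundles. In each layer, the users' values of $z_\ell$ sum to at most $m$. By concavity, such a block contributes at most $mH(a)\le mV$ in total. There are fewer than $(R+1)b$ other blocks, and $\Phi\le Q+1+a$. Therefore
$$\frac{Z(A)}{Z(G)}\le\frac{LV+(R+1)b(Q+1+a)}{L\beta\Gamma}.$$
Choose $\xi$ small, then $L$ a large constant multiple of $R$, and then $k=O(\log(qR))$ large enough that the exceptional probability is at most $\epsilon$. $\square$

#### 5.3.3 The two profiles

**Part 1.** Let $N=4/(4-d)\ge4$ and $\mu(z)=(1+z)^{-2}$, so that $h(Y)=1/(1+Y)$. Put $e_i=e^{iN/b}$, $Q=e^N-1$ and $a_i=(e_i-e_{i-1})/4$. Let $\mu_i$ be the restriction of $\mu$ to $e_{i-1}\le1+z<e_i$.

Conditions (P1) and (P2) are immediate. Condition (P3) follows by integrating
$$\frac{(z-Y)_+}{(1+z)^2}\le\frac1{4(1+Y)},$$
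which holds because $\big((1+z)-2(1+Y)\big)^2\ge0$. Direct calculation gives
$$\Gamma=N-1+e^{-N},\qquad \Delta=\sum_i\frac{a_i}{e_{i-1}}=\frac b4\big(e^{N/b}-1\big),\qquad V=\ln\frac{e^N+3}{4}.$$
As $b\to\infty$, we have $d\Delta\to dN/4=N-1<\Gamma$, so Lemma 15 applies for large $b$. Moreover $\Gamma<N$, and
$$\Gamma-V=\ln4-1+e^{-N}-\ln(1+3e^{-N})\ge\ln4-1-2e^{-4}>\tfrac13.$$
Hence $V/\Gamma<1-1/(3N)=1-(4-d)/12$.

**Part 2.** Let $\mu(z)=e^{-z}$, $\mu_i=\mu\,\mathbf 1_{[0,Q]}/b$ and $a_i=1/b$. Then $\varphi_i(Y)\le e^{-Y}/b$, so this is a profile, and $V=1-1/e$. As $Q,b\to\infty$, we have $\Gamma\to1$ and $\Delta\to1/2$. Lemma 15 gives the claim for every $d<2$. $\square$

### 5.4 Proof of Theorem 9 - Hidden order

Here the layer of a resource must be hidden as well as its owner. We use a valuation that is affine on a short interval, and let the position of that interval adjust to the size of the query.

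#### 5.4.1 The instance

Fix a small $\zeta$ with $0<\zeta\le1/(2d)$, and put
$$\beta=\frac1{1+\zeta},\qquad \nu=\frac{(1-\beta)\zeta}{2}\le\frac\zeta4,\qquad \xi=\frac\nu4.$$
For $\lambda\ge0$ and $v\ge-\xi$, define
$$\psi_\lambda(v)=\exp\big(-\max\{0,\operatorname{median}(v-\zeta,\lambda,v)\}\big),\qquad \Psi_\lambda(v)=\int_v^\infty\psi_\lambda.$$
The function $\psi_\lambda(v)$ is nonincreasing in both $v$ and $\lambda$. It is constant on $[\lambda,\lambda+\zeta]$ and decays exponentially at unit rate on the rest of $[0,\infty)$. Thus $\beta\Psi_\lambda(v)\le\psi_\lambda(v)$ for $v\ge0$. Also $\psi_0=1$ on $[-\xi,\zeta]$, and $\beta\Psi_0(0)=1$.

For $x\in[0,1]$ and $y\ge0$, let
$$\Phi_\lambda(x,y)=\nu e^{-\lambda}-\big(1-\beta(x-\xi)_+\big)\Psi_\lambda(v),\qquad v=y+\min\{x,\xi\}-\xi.$$
The right derivative in $y$ is $(1-\beta(x-\xi)_+)\psi_\lambda(v)$. The right derivative in $x$ is $\psi_\lambda(v)$ for $x<\xi$, and $\beta\Psi_\lambda(y)\le\psi_\lambda(y)$ for $x\ge\xi$. Both derivatives lie in $[0,1]$ and are nonincreasing in $x$, $y$ and $\lambda$. Writing $[\,\cdot\,]_0^\zeta$ for clipping to $[0,\zeta]$, we also have
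$$e^\lambda\,\partial_\lambda\Phi_\lambda=\big(1-\beta(x-\xi)_+\big)\,[\lambda+\zeta-v]_0^\zeta-\nu. \tag{6}$$

Label $n=Lmk$ resources uniformly at random with a layer in $\{1,\dots,L\}$ and an owner, using each label $k$ times. Define $x_\ell$ and $y_\ell$ as before, with $x_0=1$ and $y_{L+1}=0$. Set
$$F_\lambda(P)=\sum_{\ell=0}^L\Phi_\lambda(x_\ell,y_{\ell+1}),\qquad F(P)=\min\Big\{-\frac{(L+1)\zeta}2,\ \min_{\lambda\ge0}F_\lambda(P)\Big\},$$
and $Z_u(P)=F(P)-F(\emptyset)$. The inner minimum is attained because (6) is positive for large $\lambda$. We again call the summands blocks. For a given user, each resource is counted in exactly one block.

The function $\min_\lambda F_\lambda$ is monotone. It is submodular by the partial minimization argument of Topkis (1978). Namely, if $\lambda\le\lambda'$ are minimizers for $P$ and $P'$ respectively, then
$$F_{\lambda'}(P\cup P')-F_{\lambda'}(P')\le F_\lambda(P\cup P')-F_\lambda(P')\le F_\lambda(P)-F_\lambda(P\cap P').$$
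Taking the minimum with a constant preserves both properties.

#### 5.4.2 The GREEDY-M solution

Suppose that $u$ owns every resource of $P$. Then $v\le0$ in every block, so (6) is at least $\nu$ and the minimizer is $\lambda=0$. Also
$$\Phi_0(x,0)\le\Phi_0(1,0)=\nu-\zeta-\xi\le-\zeta/2.$$
Hence $F=F_0$ on such bundles, while $F\le F_0$ everywhere. At such a bundle:

1. Another resource owned by $u$ has increment exactly $1/k$, and no resource has a larger increment.
2. If $x_{\ell-1}=1$, a resource of layer $\ell$ not owned by $u$ has increment at most $(1-\beta(1-\xi))/k\le2\zeta/k$.

Suppose that GREEDY-M has so far given resources only to their owners. Then all remaining owner pairs tie for the largest increment. Those in the first unfinished layer have discriminant at least $1/(2\zeta)\ge d$, whereas a pair that is not an owner pair has discriminant at most $1$.

All users have the same curvature, since their valuations differ only by a relabelling of the resources. The tie-breaking rule therefore selects an owner pair with discriminant at least $d$. By induction $Z(G)=n/k=Lm$. This is optimal, because every singleton is worth at most $1/k$.

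#### 5.4.3 What the rounds reveal

Let $K=3+\ln(1/\xi)$, $m=\lceil(K+1)/\xi\rceil$ and $L=\lceil2(R+1)/\xi\rceil$. At stage $r\le R+1$, call the layers $r,\dots,L+1-r$ *hidden* and the blocks $r,\dots,L-r$ *inner*. The other $2r$ blocks are *outer*, and make up at most a fraction $\xi$ of all blocks.

For a bundle $P$, let $kz$ be its average number of resources per hidden layer. Call $P$ *typical* if, for each label in a hidden layer, it contains $zk/m\pm\xi k/m$ resources with that label. Every inner block then has $x\le(z+\xi)/m$ and $|x+y-z|\le\xi$. We evaluate $F$ on a typical bundle.

**Case $z>K$.** An inner block has $v\ge K-2$, so it is at least $-\Psi_0(K-2)\ge-e^{3-K}=-\xi$. An outer block is at least $-\Psi_0(-\xi)=-(1+\zeta+\xi)\ge-2$. Thus $F_\lambda(P)\ge-3\xi(L+1)$ for all $\lambda$, and $F(P)=-(L+1)\zeta/2$.

**Case $z\le K$.** An inner block has $x\le\xi$ and $v=x+y-\xi\in[z-2\xi,z]$. Consider the average of (6) over all blocks.

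- For $\lambda\le z-\zeta$, it is at most $2\xi+\xi\zeta-\nu<0$.
- For $\lambda\ge z-2\xi$, it is at least $(1-\xi)(\zeta-2\xi)-\nu>0$.

So the minimum over $\lambda$ is attained in $I=[(z-\zeta)_+,(z-2\xi)_+]$. For $\lambda\in I$, all inner values of $v$ lie in $[\lambda,\lambda+\zeta]$, or in $[-\xi,\zeta]$ if $\lambda=0$. All inner blocks are then given by one affine function of $x+y$. Their sum is determined by $\lambda$, by $|P|$, and by the counts in the outer blocks.

**A reference run.** Answer the queries of round $r$ by these formulas for stage $r$, whether or not they are typical. That is, use the constant if $z>K$. Otherwise use the affine expression for the inner blocks, and restrict $\lambda$ to $I$.

These answers depend only on which resources carry the labels of layers at most $r$ or at least $L+1-r$. By induction, the queries of round $r$ depend only on the layers that are not hidden at stage $r$. Given those layers, the remaining labels are uniformly distributed.

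Hoeffding's inequality for sampling without replacement (Hoeffding (1963)) bounds the probability that a given count deviates by more than $\xi k/m$ by $2e^{-2\xi^2k/m^2}$. Treat the output bundles as queries of round $R+1$. For a suitable $k=O(\log(qR))$, a union bound over $(q+m)Lm$ counts shows that all queries are typical with probability at least $1-\epsilon$. On this event the reference run is the actual run.

#### 5.4.4 The value of the output

We have $Z_u(P)\le F_0(P)-F_0(\emptyset)$, and each block contributes at most $\Psi_0(-\xi)=1+\zeta+\xi\le 2$ to this difference. For a typical bundle with $z\le K$, an inner block contributes
$$\Psi_0(-\xi)-\Psi_0(v)\le1+\zeta+\xi-e^{-z},$$
since $v\le z$ and $\Psi_0(z)\ge e^{-z}$. For $z>K$ we have $e^{-z}\le\xi$. In both cases an inner block contributes at most $1-e^{-z}+2\zeta$.

The users' values of $z$ average to $1$. By concavity, and counting the outer blocks,
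$$Z(A)\le m(L+1)\big(1-1/e+2\zeta+2\xi\big).$$
Since $Z(G)=Lm$ and $1/L\le\xi$, the ratio is at most $1-1/e+\epsilon$ once $\zeta$ is small enough. $\square$
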